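# A Pointwise Wirsing Theorem for Symmetric Markov Operators, with Application to the Estimation of a Discontinuous Regression Function

Claude

*Autonomous unpublished manuscript*

## Summary

Let \(T_1=I,T_2,\ldots\) be symmetric Markov operators on a probability space such that \(T_{mn}=T_mT_n\) for coprime \(m,n\). It is shown that \(N^{-1}\sum_{n\le N}T_nf\) converges almost everywhere, and obeys a maximal inequality, for every \(f\in L^q\) with \(2<q<\infty\). This is false in general for \(q=2\), but it holds for \(q=2\) if the spectra of the \(T_p\), \(p\) prime, are uniformly bounded away from \(-1\). One consequence is a pointwise ergodic theorem, for \(q>2\) and for averages symmetrized over divisors, in every measure preserving action of the positive rationals.

The theorem is applied to three kernel estimators of a regression function \(g\in L^q\), \(q>2\), with errors of finite variance and a class of randomly shifted equispaced designs. Their integrated absolute errors on interior intervals tend to zero in arithmetic mean over the sample size, w.p.1. In contrast, for fixed designs subject to one common random shift, no estimator is strongly consistent at almost every point for all bounded measurable \(g\).

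*AMS subject classifications:* Primary 37A30; Secondary 62G08, 11N37, 42B25.

*Key words and phrases:* Maximal inequality; multiplicative sequence; Riemann sum; strong consistency; symmetric Markov operator.

## 1. Introduction

Suppose that responses

\[
Y_i=g(x_i)+e_i,\qquad i=1,\ldots,n, \tag{1.1}
\]

are recorded at points \(0=x_0\le x_1\le\cdots\le x_n\le1\), the errors being i.i.d. with mean zero and variance \(\sigma^2<\infty\). Kernel estimators of \(g\) were given by Priestley and Chao (1972), Clark (1977), Gasser and Müller (1979), and Cheng and Lin (1979). The last authors proved strong consistency for continuous \(g\). When the design points are i.i.d., continuity is unnecessary; see Stone (1977) and Devroye (1981). We ask what remains true for a regular design.

A measurable function is determined only almost everywhere, so the design must be randomized, most simply by a uniform shift modulo 1. The contribution of a rough component \(f\) of \(g\) is then governed by the Riemann sums

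\[
R_nf(x)=n^{-1}\sum_{i=1}^nf(x+i/n),\qquad x\in\mathbb T=\mathbb R/\mathbb Z .
\]

These converge almost everywhere along chains of divisors (Jessen (1934)), but may diverge for bounded \(f\) (Rudin (1964)); see also Karagulyan (2009). Their arithmetic means were considered by Marcinkiewicz and Salem (1940). Bourgain (1990) proved that their logarithmic means converge almost everywhere for \(f\in L^2\).

The operators \(R_n\) are symmetric, and \(R_{mn}=R_mR_n\) for coprime \(m,n\). Multiplicativity alone does not make arithmetic means converge. Marstrand (1970) showed this for \(f(nx)\) with \(f\) bounded, disproving a conjecture of Khintchine, and Loyd (2023) gave further examples. Symmetry is the hypothesis of the pointwise theorems of Stein (1961b) and Rota (1962), but those concern successive products of operators. With both properties, convergence in \(L^2\) norm follows from the spectral theorem and the theorem of Wirsing (1967) that every multiplicative function with values in \([-1,1]\) has a mean.

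In Section 2 we prove that these two properties give almost everywhere convergence on \(L^q\), for all Markov operators having them, if and only if \(q>2\). Section 3 contains the consequences for (1.1), and shows that pointwise strong consistency cannot be recovered with a single shift.

Three estimators will be treated. Let \(k\) be a bounded, Riemann integrable probability density vanishing outside \([-L,L]\). Let \(a_n\to0\) and \(na_n\to\infty\), and put \(k_n(z)=a_n^{-1}k(z/a_n)\).

(a) The estimator of Cheng and Lin is

\[
g_{1n}(x)=\sum_iY_i\int_{x_{i-1}}^{x_i}k_n(x-z)\,dz .
\]

(b) Clark's estimator \(g_{2n}\) is the convolution of \(k_n\) with the piecewise linear interpolant of the points \((x_i,Y_i)\), extended by constants.

(c) The estimator of Priestley and Chao is

\[
g_{3n}(x)=\sum_iY_i(x_i-x_{i-1})k_n(x-x_i).
\]

## 2. Maximal Inequalities and Almost Everywhere Convergence

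We use the following terms and notation.

(I) \((X,\mu)\) is a standard probability space. A *symmetric Markov operator* is a positivity preserving linear operator that fixes 1 and is self-adjoint on \(L^2(\mu)\). It is a contraction on every \(L^q\). A sequence \(\{T_n\}\) of such operators is *multiplicative* if \(T_1=I\) and \(T_{mn}=T_mT_n\) for coprime \(m,n\). We put

\[
A_Nf=N^{-1}\sum_{n\le N}T_nf .
\]

The letter \(p\) always denotes a prime. Note that the \(T_p\) commute.

(II) *Condition* \((C_q)\) means that either \(2<q<\infty\), or else \(q=2\) and there is \(\lambda\in[0,1)\) with \(\langle T_pf,f\rangle\ge-\lambda\|f\|_2^2\) for all \(p\) and \(f\). It is assumed in Lemmas 1–4.

(III) The letters \(u,v,w\) range over \(\{1,2,4,\ldots\}\). For a function \(F(x,t)\) on \(X\times\mathbb R\), \(\|F\|_q\) refers to \(d\mu\,dt\), and

\[
\|F\|_*=\big\|\sup_t|F(\cdot,t)|\big\|_{L^q(\mu)} .
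\]

We write \((f\otimes\phi)(x,t)=f(x)\phi(t)\). Convolutions and Fourier transforms are taken in \(t\), with \(\hat\phi(\tau)=\int\phi(t)e^{-i\tau t}dt\). The operator \(H_u\) is convolution with \((2u)^{-1}e^{-|t|/u}\).

(IV) Put \(V_pF(\cdot,t)=T_p[F(\cdot,t-\log p)]\) and

\[
Z_{u,v}=\exp\sum_{u<\log p\le v}\frac{V_p-I}{p},\qquad
\Lambda_w=\sum_{\log p\le w}\frac{\log p}{p}V_p,\qquad
P_w=\exp\sum_{\log p\le w}\frac{T_p-I}{p}.
\]

The lower index of \(Z\) may also be 0. The \(Z\)'s and \(\Lambda\)'s are positive and commute with each other and with convolutions. Each \(Z_{u,v}\) is a contraction on every \(L^q\).

(V) Fix \(B\ge1\). A function \(\zeta\) is *admissible at scale* \(u\) if \(|\zeta(t)|\le Bu^{-1}(1+|t|/u)^{-2}\) and \(\hat\zeta\) vanishes outside \(1/(Bu)\le|\tau|\le B/u\). Fix an even real Schwartz function \(\psi\) with \(\hat\psi=1\) for \(1/B\le|\tau|\le B\) and \(\hat\psi=0\) outside \(1/(2B)\le|\tau|\le2B\). Put \(\psi_u(t)=u^{-1}\psi(t/u)\), so that \(\psi_u*\zeta=\zeta\).

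Constants implied by \(\lesssim\) may depend on \(q,\lambda,B\), and on \(\epsilon\) where it occurs. Splitting the line into intervals of length \(u\) shows that, for \(F\ge0\) and \(\phi=\zeta\) or \(\psi_u\),

\[
\sup_t\,(|\phi|*F)\lesssim\sup_tH_uF. \tag{2.1}
\]

Two classical results are needed. The prime number theorem gives \(\sum_{\log p\le s}p^{-1}\log p=s+c+O((1+s)^{-2})\). Hence, by partial summation,

\[
\sum_{s\le\log p\le s+1}p^{-1}\log p\lesssim1, \tag{2.2}
\]

\[
\sum_{u<\log p\le v}p^{-1-i\tau}=\int_u^ve^{-i\tau s}\frac{ds}s+O(1+|\tau|),\qquad
\sum_{\log p\le w}\frac{\log p}{p^{1+i\tau}}=\int_0^we^{-i\tau s}ds+O(1+|\tau|). \tag{2.3}
\]

The theorem of Rota (1962) concerns doubly stochastic operators \(Q_1,Q_2,\ldots\) and \(f\in L^s\), \(1<s<\infty\). It states that \(Q_1^*\cdots Q_l^*Q_l\cdots Q_1f\) converges a.e., and that its maximal function has \(L^s\) norm at most \(C_s\|f\|_s\). It applies to \(\exp\sum_pc_{pl}(T_p-I)\) whenever \(c_{pl}\ge0\) is summable in \(p\) and increasing in \(l\): take \(Q_l=\exp\frac12\sum_p(c_{pl}-c_{p,l-1})(T_p-I)\). In particular,

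\[
f^\sharp=\sup_w\,(P_w|f|^{3/2})^{2/3}\quad\text{satisfies}\quad\|f^\sharp\|_q\lesssim\|f\|_q . \tag{2.4}
\]

The use of Rota's theorem in problems of this kind is due to Bourgain (1990). The weight \(\log n\) and the mean square estimate for sums over primes used below come from the method of Halász (1968); compare the Lipschitz estimates of Granville and Soundararajan (2003). These Hilbert space tools cannot give the maximal inequality directly, because it is false on \(L^2\). The first two lemmas supply the missing step.

**LEMMA 1.** There is \(\kappa<1-1/q\), depending only on \(q\) and \(\lambda\), such that for all \(p\) and all nonnegative \(f_0,\ldots,f_r\) with disjoint supports,

\[
\sum_{i=0}^{r-1}\langle T_pf_i,f_{i+1}^{q-1}\rangle\le\kappa\sum_{i=0}^r\|f_i\|_q^q .
\]

**PROOF.** Let \(q>2\), \(\theta=1-1/q\) and \(\kappa=\theta^\theta(1-\theta)^{1-\theta}\). Then \(\kappa<\theta\), since \(\theta>1/2\). The weighted arithmetic-geometric mean inequality gives \(yz^{q-1}\le\kappa(y^q+z^q)\) for \(y,z\ge0\). Let \(1_i\) be the indicator of \(\{f_i>0\}\), with \(1_{-1}=1_{r+1}=0\). Since \(T_p\) is positive,

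\[
\langle T_pf_i,f_{i+1}^{q-1}\rangle\le\kappa\langle T_pf_i^q,1_{i+1}\rangle+\kappa\langle T_p1_i,f_{i+1}^q\rangle .
\]

For simple functions this follows by expanding over level sets, and in general by monotone approximation. By symmetry the sum over \(i\) is at most \(\kappa\sum_i\langle f_i^q,T_p(1_{i-1}+1_{i+1})\rangle\), and \(T_p(1_{i-1}+1_{i+1})\le1\).

For \(q=2\), let \(f'\) and \(f''\) be the sums of the \(f_i\) over even and odd \(i\). The left side is at most

\[
\langle T_pf',f''\rangle=\tfrac14\langle T_p(f'+f''),f'+f''\rangle-\tfrac14\langle T_p(f'-f''),f'-f''\rangle\le\tfrac{1+\lambda}4\sum_i\|f_i\|_2^2 .\qquad\square
\]

The next lemma rests on the following observation. A function can greatly exceed its local average only on a sparse set of times. Translates of that set by small multiples of \(\log p\) are almost disjoint for most \(p\), so Lemma 1 forces the excess to decay.

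**LEMMA 2.** There are \(K\ge2\), \(\delta>0\) and \(C\) such that, for \(u\le v\le w\) and \(0\le G\in L^q(X\times\mathbb R)\),

\[
\|H_uZ_{v,w}G\|_*\le eK\|H_vZ_{v,w}G\|_*+Cu^{-1/q}(v/w)^{1/q+\delta}\|G\|_q .
\]

**PROOF.** Put \(D=D(G)=(H_uG-KH_vG)_+\). Until \(K\) and an integer \(r\ge1\) have been chosen, implied constants do not depend on them. The form of the kernels gives

\[
H_uG(x,t+s)\le e^{|s|/u}H_uG(x,t),\qquad\int_t^{t+v}H_uG(x,s)\,ds\le2ev\,H_vG(x,t). \tag{2.5}
\]

Fix \(x\) and an integer \(t_0\), and divide \([t_0,t_0+v]\) into unit intervals. If one of them meets \(\{t:D(x,t)>0\}\), then \(H_uG>e^{-2}KH_vG(x,t_0)\) throughout it, by the first inequality applied to \(H_u\) and \(H_v\). By the second inequality there are at most \(2e^3v/K\) such intervals.

Let \(b\ge v\) be a power of 2. Write \(\sum'\) for summation over \(b<\log p\le2b\), and put \(\sigma_b=\sum'p^{-1}\lesssim1\). Define

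\[
E_p=\{(x,t):D(x,t+l\log p)>0\text{ for some integer }l,\ 0<|l|\le r\}.
\]

For fixed \(x,t,l\), the points \(t+l\log p\) lie in an interval of length at most \(rb\). This interval meets \(O(rb/K)\) of the unit intervals just counted. By (2.2), the primes for which \(t+l\log p\) falls in a given unit interval contribute \(O(1/b)\) to \(\sigma_b\). Therefore \(\sum'p^{-1}1_{E_p}\lesssim r^2/K\), and Hölder's inequality gives

\[
{\sum}'p^{-1}\|D1_{E_p}\|_q\lesssim(r^2/K)^{1/q}\|D\|_q. \tag{2.6}
\]

Put \(D_p=D-D1_{E_p}\). For each \(t\), the functions \(D_p(\cdot,t+i\log p)\), \(0\le i\le r\), have disjoint supports. Applying Lemma 1 and integrating over \(t\), we get

\[
r\langle V_pD_p,D_p^{q-1}\rangle\le\kappa(r+1)\|D\|_q^q .
\]

Since \(q\ge2\), replacing \(D_p\) by \(D\) raises this inner product by at most \(2\|D1_{E_p}\|_q\|D\|_q^{q-1}\). With (2.6) it follows that

\[
{\sum}'p^{-1}\langle V_pD,D^{q-1}\rangle\le\{\kappa(1+r^{-1})\sigma_b+C'(r^2/K)^{1/q}\}\|D\|_q^q. \tag{2.7}
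\]

Now let \(G_s=\exp\{s\sum'(V_p-I)/p\}G\) for \(0\le s\le1\). Put \(W_s=(H_u-KH_v)G_s\) and \(D_s=(W_s)_+=D(G_s)\). The map \(W\mapsto\|W_+\|_q^q\) is continuously differentiable on \(L^q\). Also \(V_pW_s\le V_pD_s\) and \(\langle W_s,D_s^{q-1}\rangle=\|D_s\|_q^q\). As (2.7) applies to \(G_s\ge0\),

\[
\frac d{ds}\|D_s\|_q^q=q{\sum}'p^{-1}\langle(V_p-I)W_s,D_s^{q-1}\rangle
\le q\{[\kappa(1+r^{-1})-1]\sigma_b+C'(r^2/K)^{1/q}\}\|D_s\|_q^q .
\]

Integrate this inequality successively for \(b=v,2v,\ldots,w/2\). By (2.3), the \(\sigma_b\) add up to \(\log(w/v)+O(1)\). Since \(1-\kappa>1/q\), we can choose first \(r\) and then \(K\) so large that, for some \(\delta>0\),

\[
\|D(Z_{v,w}G)\|_q\lesssim(v/w)^{1/q+\delta}\|D(G)\|_q\le(v/w)^{1/q+\delta}\|G\|_q .
\]

Finally put \(G'=Z_{v,w}G\). By (2.5), \(H_uG'(x,t)\) is at most \(e\) times the average of \(H_uG'(x,\cdot)\) over \([t,t+u]\). Hence

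\[
\sup_tH_uG'(x,t)\le eK\sup_tH_vG'(x,t)+eu^{-1/q}\|D(G')(x,\cdot)\|_{L^q(\mathbb R)} .
\]

Taking the \(L^q(\mu)\) norm completes the proof. \(\square\)

**LEMMA 3.** Let \(w=2^ju\), \(j\ge0\), and \(G\in L^q(X\times\mathbb R)\).

(i) For each \(\epsilon>0\), \(\ \|H_uZ_{u,w}G\|_*\lesssim2^{\epsilon j}w^{-1/q}\|G\|_q\).

(ii) There is \(\gamma>0\) such that, if \(\zeta\) is admissible at scale \(u\), then \(\|\zeta*Z_{u,w}G\|_*\lesssim2^{-\gamma j}w^{-1/q}\|G\|_q\).

**PROOF.** Let \(M_j\) be the least constant with \(\|H_uZ_{u,w}G\|_*\le M_jw^{-1/q}\|G\|_q\) for all \(u\) and \(G\). Hölder's inequality gives \(M_0\lesssim1\). Apply Lemma 2 to \(Z_{u,v}|G|\), where \(v=2^lu\) and \(0\le l\le j\). This gives \(M_j\le eKM_{j-l}+C2^{l/q}\). Iterating with a fixed \(l\ge1\), and a shorter last step, yields \(M_j\le C_l(eK)^{j/l}\). Since \(K\) does not depend on \(l\), (i) follows.

For (ii), again let \(v=2^lu\le w\), and put \(G'=\zeta*Z_{u,v}G\). The Fourier transform turns \(Z_{u,v}\) into the operator \(\exp\sum_{u<\log p\le v}(p^{-i\tau}T_p-I)/p\). As \(T_p\) is a self-adjoint contraction, the norm of this operator on \(L^2(\mu)\) is at most

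\[
\exp\sum_{u<\log p\le v}\frac{|\cos(\tau\log p)|-1}p .
\]

Use \(|\cos y|\le\frac34+\frac14\cos2y\) and (2.3). On the support of \(\hat\zeta\) the norm is then \(O(2^{-l/4})\). Thus \(\|G'\|_2\lesssim2^{-l/4}\|G\|_2\). Also \(\|G'\|_\infty\lesssim\|G\|_\infty\), so interpolation gives \(\|G'\|_q\lesssim2^{-l/(2q)}\|G\|_q\).

Since \(\zeta*Z_{u,w}G=\psi_u*Z_{v,w}G'\), we obtain from (2.1), Lemma 2 and (i)

\[
\|\zeta*Z_{u,w}G\|_*\lesssim\big\|H_uZ_{v,w}|G'|\big\|_*\lesssim\{2^{\epsilon j}+2^{l/q-\delta(j-l)}\}\,2^{-l/(2q)}w^{-1/q}\|G\|_q .
\]

Take \(l=\lfloor cj\rfloor\) with \(c=\delta/(\delta+1/q)\), and \(\epsilon=c/(4q)\). The second term in braces is then at most 1, and (ii) holds with \(\gamma=c/(4q)\). \(\square\)

To connect these estimates with sums over integers, put \(\tilde T_n=\prod_{p^\alpha\|n}T_p^\alpha/\alpha!\). For given \(f\) and \(x\), define measures on the line by

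\[
m=\sum_n\frac{\tilde T_nf(x)}n\,\delta_{\log n},\qquad
m_w=\frac1{z_w}{\sum_n}^{(w)}\frac{\log n}n\,\tilde T_nf(x)\,\delta_{\log n}.
\]

Here \(\sum^{(w)}\) runs over the integers with no prime factor above \(e^w\), and \(z_w=\exp\sum_{\log p\le w}p^{-1}\asymp w\). Expanding the exponential and using \(\sum_{p|n}(\log p)T_p\tilde T_{n/p}=(\log n)\tilde T_n\), we find

\[
\phi*m_w=\Lambda_wZ_{0,w}(f\otimes\phi). \tag{2.8}
\]

Moreover \(z_w^{-1}\sum^{(w)}n^{1/w-1}\tilde T_n1=\exp\sum_{\log p\le w}(p^{1/w}-1)/p\lesssim1\). Thus \(z_w^{-1}\sum^{(w)}n^{-1}(\log n)^3\tilde T_n1\lesssim w^3\), and Hölder's inequality with exponents 3 and 3/2 gives

\[
|m_w|(\mathbb R)\lesssim wf^\sharp(x). \tag{2.9}
\]

**LEMMA 4.** For each \(u\) let \(\zeta_u\) be admissible at scale \(u\), and put

\[
N_jf(x)=\sup_u\sup_t|\zeta_u*m_{2^ju}(t)|,\qquad j\ge1 .
\]

Then \(\|N_jf\|_q\lesssim2^{-\gamma'j}\|f\|_q\) for some \(\gamma'>0\).

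**PROOF.** Write \(w=2^ju\). Define \(y_u(t)\) and \(F_u(x,t)\) by

\[
1\otimes y_u=\Lambda_wZ_{0,u}(1\otimes\psi_u),\qquad F_u=\Lambda_wZ_{0,u}(f\otimes\psi_u)-P_uf\otimes y_u .
\]

By (2.8),

\[
\zeta_u*m_w=\zeta_u*Z_{u,w}F_u+Z_{u,w}\{P_uf\otimes(\zeta_u*y_u)\}. \tag{2.10}
\]

We claim that

\[
\sum_uw^{-1}\|F_u\|_q^q\lesssim j\|f\|_q^q. \tag{2.11}
\]

By (2.2), \(\|y_u\|_\infty\lesssim1\) and \(\|F_u\|_\infty\lesssim\|f\|_\infty\). The map \(f\mapsto(F_u)_u\) is linear, so by interpolation it suffices to prove (2.11) with exponent 2. For that, the spectral theorem allows us to replace the commuting operators \(T_p\) by numbers \(\chi_p\in[-1,1]\), and \(f\) by 1. Put

\[
b_p=\frac{1-\chi_p}p,\qquad h(s)=\exp\Big(-\sum_{\log p\le s}b_p\Big),\qquad\beta_u=\frac1u\sum_{\log p\le u}b_p\log p\lesssim1 .
\]

For a sequence \(c=(c_p)\), let \(\ell_c(\tau)=\sum_{\log p\le w}c_pp^{-1-i\tau}\log p\). Then

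\[
\hat F_u(\tau)=\hat\psi_u(\tau)\,h(u)\exp\Big\{\sum_{\log p\le u}\frac{p^{-i\tau}-1}p\Big\}\,\big[\ell_\chi(\tau)(e^{\rho(\tau)}-1)-\ell_{1-\chi}(\tau)\big],
\]

where \(\rho(\tau)=\sum_{\log p\le u}b_p(1-p^{-i\tau})\). The exponential before the bracket has modulus at most 1, and \(|\rho(\tau)|\lesssim\beta_u\) on the support of \(\hat\psi_u\). If \(|c_p|\le2\), then

\[
\int_{-2B}^{2B}|\ell_c(\tau)|^2d\tau\lesssim\sum_{\log p\le w}|c_p|p^{-1}\log p .
\]

To see this, apply Plancherel's theorem to \(\sum_{\log p\le w}c_pp^{-1}(\log p)1_{[0,1/(2B)]}(t-\log p)\). That function is bounded by (2.2), so its squared \(L^2\) norm is at most a constant times its \(L^1\) norm. Consequently

\[
w^{-1}\|F_u\|_2^2\lesssim h(u)(\beta_u+\beta_w).
\]

Since \(\beta_w\lesssim1\) and \(\beta_w\le\beta_u+\log\{h(u)/h(w)\}\), the right side is \(O(h(u)\beta_u+h(u)-h(w))\). The differences \(h(u)-h(2^ju)\) sum to at most \(j\). Also

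\[
\sum_uh(u)\beta_u\le2\sum_pb_ph(\log p)\le2,
\]

because \(b_ph(\log p)\) is at most the jump of \(h\) at \(\log p\). This proves (2.11).

Bound the supremum over \(u\) by the \(\ell^q\) sum. By Lemma 3(ii) and (2.11), the first term of (2.10) contributes \(O(j^{1/q}2^{-\gamma j}\|f\|_q)\) to \(\|N_jf\|_q\).

For the second term, (2.3) gives \(|\ell_1(\tau)|\lesssim u\) on the support of \(\hat\psi_u\). Hence \(\|y_u\|_2^2\lesssim u\), and so \(\||y_u|^3\|_q\lesssim u^{1/q}\). By Hölder's inequality for the positive operator \(Z_{u,w}\), the second term has modulus at most

\[
f^\sharp\,\{Z_{u,w}(1\otimes|\zeta_u*y_u|^3)\}^{1/3}.
\]

Now \(|\zeta_u*y_u|^3\lesssim|\zeta_u|*|y_u|^3\). By (2.1) and Lemma 3(i) with \(\epsilon=1/(2q)\), the expression in braces, which does not depend on \(x\), is \(O(2^{-j/(2q)})\) uniformly in \(t\) and \(u\). An application of (2.4) finishes the proof. \(\square\)

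The main result can now be proved.

**THEOREM 1.** Let \(\{T_n\}\) be a multiplicative sequence of symmetric Markov operators. Assume that \(2<q<\infty\), or that \(q=2\) and the spectra of all the \(T_p\) lie in \([-\lambda,1]\) for some \(\lambda\in[0,1)\). Then, for every \(f\in L^q\),

\[
\Big\|\sup_N|A_Nf|\Big\|_q\le C\|f\|_q ,
\]

where \(C\) depends only on \(q\), and on \(\lambda\) if \(q=2\). Moreover

\[
A_Nf\longrightarrow\prod_p\Big\{(1-p^{-1})\sum_{\alpha\ge0}p^{-\alpha}T_{p^\alpha}\Big\}f\quad\text{a.e.},
\]

the product converging strongly on \(L^2\).

**PROOF.** We first treat

\[
\tilde A_yf=y^{-1}\sum_{n\le y}\tilde T_nf=\int_{s\le\log y}e^{s-\log y}\,m(ds).
\]

Take an even real Schwartz function \(\eta\) with \(\hat\eta=1\) on \([-1,1]\) and \(\hat\eta=0\) off \([-2,2]\), and put \(\eta_b(t)=b^{-1}\eta(t/b)\). Given \(\epsilon\in\{1,\frac12,\frac14,\ldots\}\), let \(\zeta_1=\eta_\epsilon-\eta_2\), and let \(\zeta_u=\eta_u-\eta_{2u}\) for \(u\ge2\). These functions are admissible, with \(B\) depending on \(\epsilon\). By telescoping,

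\[
\sup_t|(\eta_\epsilon-\eta_{w/2^J})*m_w|\le\sum_{j>J}N_jf,\qquad J\ge0,\quad w\ge2^{J+1}. \tag{2.12}
\]

*The maximal inequality.* We may assume \(f\ge0\). Take \(\epsilon=1\) and \(J=0\). By (2.9) and (2.12), \(|\eta_1*m_w|\lesssim f^\sharp+\sum_jN_jf\) for all \(w\ge2\).

Choose a Schwartz function \(\phi\ge1_{[-1,1]}\) whose transform is supported in \([-1,1]\). Since \(\phi=\phi*\eta_1\), the same bound holds for the \(m_w\)-measure of every unit interval. For \(l\ge1\), choose \(w\in[l+1,2l+2)\); then \(m\lesssim m_w\) on \([l,l+1]\). Also \(m([0,1))=f+T_2f/2\). Hence, by (2.4) and Lemma 4,

\[
\Big\|\sup_y|\tilde A_yf|\Big\|_q\lesssim\Big\|\sup_{l\ge0}m([l,l+1))\Big\|_q\lesssim\|f\|_q. \tag{2.13}
\]

*Convergence.* By (2.13) it is enough to consider \(0\le f\le1\). The measures \(m\) and \(m_w\) then give uniformly bounded mass to unit intervals. For \(m\) this is because \(\tilde T_nf\le1\), and for \(m_w\) it follows from (2.2) and (2.8). For \(s>0\),

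\[
\int e^{-st}m(dt)=\exp\Big(\sum_pp^{-1-s}\Big)\cdot\exp\Big(\sum_pp^{-1-s}(T_p-I)\Big)f .
\]

As \(s\to0\), the first factor is asymptotic to \(c_0/s\), where \(c_0=\prod_p(1-p^{-1})e^{1/p}\). By Rota's theorem the second factor converges a.e. along \(s=1,\frac12,\frac13,\ldots\). By the spectral theorem its limit is \(P_\infty f\), where \(P_\infty\) is the strong limit of the \(P_w\). Monotonicity in \(s\) and Karamata's Tauberian theorem now give

\[
m([0,t])/t\to f^*:=c_0P_\infty f\quad\text{a.e.} \tag{2.14}
\]

Fix \(x\) at which (2.14) holds and \(\sum_jN_jf(x)<\infty\) for every \(\epsilon\). Fix \(\epsilon\) and \(J\), let \(t\to\infty\), and choose \(w\) with \(w/4<t\le w/2\). On \([0,w]\) we have \((z_w/t)\,m_w(ds)=(s/t)\,m(ds)\). The rapid decay of \(\eta\) and the bound on unit intervals therefore give

\[
(z_w/t)(\eta_b*m_w)(t)=(\eta_b*m)(t)+O(2^{-J})+o(1)
\]

for both \(b=\epsilon\) and \(b=w/2^J\). Integration by parts and (2.14) give

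\[
(\eta_{w/2^J}*m)(t)=f^*+O(2^{-J})+o(1).
\]

Since \(z_w/t\asymp1\), (2.12) yields

\[
\limsup_{t\to\infty}|(\eta_\epsilon*m)(t)-f^*|\lesssim2^{-J}+\sum_{j>J}N_jf(x).
\]

Letting \(J\to\infty\), we see that \((\eta_\epsilon*m)(t)\to f^*\) for each \(\epsilon\).

Every vague limit point \(m'\) of the translates \(m(t+\cdot)\) thus satisfies \(\eta_\epsilon*m'\equiv f^*\) for all \(\epsilon\). Letting \(\epsilon\to0\) shows that \(m'\) is \(f^*\) times Lebesgue measure. The translates therefore converge vaguely to this measure. Together with the bound on unit intervals, this gives \(\tilde A_yf(x)\to f^*(x)\).

*Passage to \(A_N\).* Define a multiplicative sequence of operators \(\Gamma_d\) by

\[
\Gamma_{p^\alpha}=\sum_{i=0}^\alpha(-T_p)^iT_{p^{\alpha-i}}/i!\,.
\]

Operators attached to different primes commute, so comparison of Euler factors gives \(T_n=\sum_{d|n}\tilde T_{n/d}\Gamma_d\). Since \(\Gamma_p=0\) and \(\|\Gamma_{p^\alpha}\|\le e\) on every \(L^q\), we have \(\sum_d\|\Gamma_d\|/d<\infty\). Furthermore

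\[
A_Nf=\sum_dd^{-1}\tilde A_{N/d}(\Gamma_df).
\]

The maximal inequality follows from (2.13). By dominated convergence in \(d\), \(A_Nf\to c_0P_\infty\sum_dd^{-1}\Gamma_df\) a.e. Multiplying the Euler factors identifies this limit with the stated product. \(\square\)

The next theorem shows that the range \(q>2\) cannot be enlarged. Choose real numbers \(\vartheta(p)\) that are, together with 1, rationally independent, and extend \(\vartheta\) by \(\vartheta(rs)=\vartheta(r)+\vartheta(s)\). Let \(\nu_n^0\) be the law on \(\mathbb T\) of \(\vartheta(r)-\vartheta(s)\) when the factorization \(n=rs\) is chosen uniformly among the \(d(n)\) possibilities. These laws are symmetric, and \(\nu^0_{mn}=\nu^0_m*\nu^0_n\) for coprime \(m,n\).

**THEOREM 2.** For the multiplicative sequence \(T_nf=\nu_n^0*R_nf\), there is a nonnegative \(f\in L^2(\mathbb T)\) with \(\limsup_NA_Nf=\infty\) a.e. The same is true for \(T_nf=\nu_n^0*f\).

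**PROOF.** The argument covers both cases. Suppose that \(\sup_N|A_Nf|<\infty\) a.e. for all \(f\in L^2\). The \(A_N\) commute with rotations, so the maximal principle of Stein (1961a) gives

\[
|\{\sup_N|A_Nf|>y\}|\le Cy^{-2}\|f\|_2^2,\qquad y>0. \tag{2.15}
\]

Fix a continuous \(h\ge0\), an integer \(N_0\) and \(\epsilon>0\). By Kronecker's theorem there are positive multiples \(l\) of \(N_0!\) for which \(l\vartheta(p)\) is arbitrarily close to \(\epsilon\log p\) modulo 1, for all \(p\le N_0\). The function \(h(lx)\) is fixed by \(R_n\) for \(n\le N_0\), and \(x\mapsto lx\) preserves measure. Applying (2.15) to \(h(lx)\) and passing to the limit, we obtain the bound (2.15) for the maximum over \(N\le N_0\) of

\[
\frac1N\sum_{n\le N}\frac1{d(n)}\sum_{rs=n}h(x+\epsilon\log(r/s)). \tag{2.16}
\]

Deshouillers, Dress and Tenenbaum (1979) proved that, for \(0\le z\le1\),

\[
\frac1N\sum_{n\le N}\frac{\#\{r|n:r\le n^z\}}{d(n)}\to\frac2\pi\arcsin\sqrt z .
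\]

Hence, if \(\rho>0\), \(N=\lfloor e^{\rho/\epsilon}\rfloor\) and \(\epsilon\to0\), then (2.16) tends to

\[
I_\rho h(x)=\frac1\pi\int_{-1}^1h(x+\rho z)(1-z^2)^{-1/2}dz .
\]

By Fatou's lemma and continuity in \(\rho\), \(\sup_\rho I_\rho h\) also obeys the bound (2.15).

Now take the function \(h_0(x)=|x|^{-1/2}/\log(1/|x|)\), \(|x|\le\frac12\), of the kind used by Stein (1976) for spherical means. It belongs to \(L^2\), but \(I_{|x|}h_0(x)=\infty\) for every \(x\ne0\). Applying the bound to \(\min(h_0,M)\) and letting \(M\to\infty\) gives a contradiction.

Thus some \(f\ge0\) in \(L^2\) has \(\limsup A_Nf=\infty\) on a set of positive measure. If \(\{r_i\}\) is dense in \(\mathbb T\), then \(\sum_i2^{-i}f(\cdot+r_i)\) has this property a.e. \(\square\)

**REMARKS.** (a) On a space of two equally likely points, let \(T_n\) have eigenvalues 1 and \(\chi(n)\), where \(\chi\) is multiplicative with values in \([-1,1]\). Theorem 1 then reduces to Wirsing's theorem.

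(b) Let \(\{\tau_r\}\) be any measure preserving action of the multiplicative group of positive rationals. By Theorem 1,

\[
\frac1N\sum_{n\le N}\frac1{d(n)}\sum_{rs=n}f(\tau_{r/s}x)
\]

converges a.e. for \(f\in L^q\), \(q>2\). By Theorem 2, this can fail for \(q=2\). If every \(\tau_p\) is an involution, the unsymmetrized averages \(N^{-1}\sum_{n\le N}f(\tau_nx)\) also converge a.e. for \(q>2\).

(c) The \(R_p\) are orthogonal projections, so the case \(q=2\), \(\lambda=0\) applies to \(T_n=R_n\). This special case is the assertion conjectured by Marcinkiewicz and Salem. Exponents below 2 for particular sequences are not studied here.

## 3. Estimation of a Measurable Regression Function

Let \(U\) be uniform on \(\mathbb T\). At stage \(n\), take as design the points \(U+S_n+i/n\) modulo 1, \(1\le i\le n\), arranged in increasing order. The displacements \(S_n\) are independent of each other and of \(U\). Their laws \(\nu_n\) are symmetric, with \(\nu_1=\delta_0\) and \(\nu_{mn}=\nu_m*\nu_n\) for coprime \(m,n\). This allows a symmetric positioning error for each prime power by which the grid is subdivided. It includes the plain shifted grid, \(S_n=0\).

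The errors are independent of the designs and, within each stage, are as in (1.1). Their dependence between stages is arbitrary. The function \(g\) is Borel and is extended periodically. For \(0<a<b<1\), put

\[
\Delta_{jn}=\int_a^b|g_{jn}(x)-g(x)|\,dx,\qquad j=1,2,3 .
\]

**THEOREM 3.** Assume this model and the conditions on \(k\) and \(a_n\) in Section 1.

(i) If \(g\in L^q\) for some \(q>2\), or if \(g\in L^2\) and all \(S_n=0\), then for \(j=1,2,3\),

\[
N^{-1}\sum_{n\le N}\Delta_{jn}\to0\quad\text{w.p.1}.
\]

In particular, \(N^{-1}\sum_{n\le N}g_{jn}\to g\) in \(L^1[a,b]\), w.p.1.

(ii) If \(\nu_n=\nu_n^0\), there is \(g\in L^2\) for which \(N^{-1}\sum_{n\le N}\Delta_{jn}\) is unbounded with positive probability, for \(j=1,2,3\).

**PROOF.** Write \(g_{jn}(x)=\sum_iW_i(x)Y_i\). For large \(n\) and \(x\in[a,b]\), we have \(0\le W_i(x)\le C/(na_n)\), and \(W_i(x)=0\) unless \(|x-x_i|\le La_n+1/n\). Also \(\sum_iW_i(x)\to1\) uniformly; for \(j=3\) this uses the Riemann integrability of \(k\). It follows that \(\int_a^bW_i=O(1/n)\).

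Put \(\xi_n=\int_a^b|\sum_iW_i(x)e_i|\,dx\). Given the design, \(\xi_n\) has mean \(O((na_n)^{-1/2})\). By the Efron–Stein inequality its conditional variance is \(O(1/n)\). Therefore

\[
\sum_nn^{-1}E\big|\xi_n-E(\xi_n\mid\text{design})\big|<\infty,
\]

and Kronecker's lemma gives \(N^{-1}\sum_{n\le N}\xi_n\to0\), w.p.1.

The operators \(T_nh=\nu_n*R_nh\) form a multiplicative sequence of symmetric Markov operators. For \(h\in L^2\), the variables \(R_nh(U+S_n)-T_nh(U)\) are martingale differences with bounded variances. Hence

\[
N^{-1}\sum_{n\le N}R_nh(U+S_n)-A_Nh(U)\to0\quad\text{w.p.1}. \tag{3.1}
\]

For (i), we may assume \(q<\infty\), and we take \(q=2\) in the second case. Write \(g=g_0+h\) with \(g_0\) continuous and \(\|h\|_q<\epsilon\). Then

\[
\Delta_{jn}\le o(1)+\xi_n+CR_n|h|(U+S_n)+\|h\|_1 .
\]

By (3.1) and Theorem 1, \(\limsup_NN^{-1}\sum_{n\le N}\Delta_{jn}\) has \(L^q\) norm \(O(\epsilon)\). As \(\epsilon\) is arbitrary, (i) follows.

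For (ii), cut the function of Theorem 2 into finitely many pieces supported on short arcs. The averages of one piece are unbounded on a set of positive measure. Rotate this piece into a compact subinterval of \((a,b)\) and call it \(g\). For large \(n\), \(\int_a^bW_i=1/n\) whenever \(g(x_i)\ne0\). Thus

\[
\Delta_{jn}\ge R_ng(U+S_n)-\xi_n-\|g\|_1 ,
\]

and (3.1) gives the assertion. \(\square\)

The average over \(n\) cannot be omitted in (i), even for bounded \(g\), \(S_n=0\) and zero errors. Rudin (1964) constructed a bounded \(f\ge0\) with \(\limsup R_nf>\int f\) everywhere, and the same cutting argument applies to it.

The strong consistency in Theorem 3 of Cheng and Lin (1979) is pointwise. Our last result shows that, with a single random shift, this mode of convergence is unattainable for measurable \(g\), whatever the design and the estimator. Divergence of linear operators built from translations was studied by Bourgain (1988). Negative results for arbitrary regression estimators over all ergodic processes were given by Nobel (1999). Here the sampling scheme is fixed and known.

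**THEOREM 4.** Let \(D_1,D_2,\ldots\) be arbitrary nonrandom finite subsets of \(\mathbb T\). At stage \(n\), observe \(U\) and the values \(g(U+d)+e_{nd}\), \(d\in D_n\). The errors have any fixed joint law, are independent of \(U\), and may vanish. Let \(g_n(x)\) be any jointly measurable function of \(x\) and the observations up to stage \(n\). Then there is an indicator function \(g\) for which the statement "w.p.1, \(g_n(x)\to g(x)\) for almost every \(x\)" is false.

**PROOF.** Suppose that the statement holds for every indicator. Let \(x\) be uniform and independent of \(U\) and the errors. For an indicator \(g\), put

\[
\pi_M(g)=P\{|g_n(x)-g(x)|\ge\tfrac12\text{ for some }n\ge M\}.
\]

Then \(\pi_M(g)\to0\) as \(M\to\infty\).

If \(n\) is restricted to a finite range, the event involves \(g\) only at finitely many uniformly distributed points, so its probability is continuous in the \(L^1\) metric. Thus \(\pi_M\) is lower semicontinuous on the complete metric space of indicators. By Baire's theorem there are \(M\), an indicator \(g_0\), and \(\epsilon\in(0,\frac14)\) such that \(\pi_M(g)\le\frac14\) whenever \(\|g-g_0\|_1\le\epsilon\).

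Let \(h\) be the indicator of an arc of length \(\epsilon\), and let \(\Theta\) be a further independent uniform variable. For each integer \(l\ge1\), generate the data from

\[
g^{(l)}(y)=|g_0(y)-h(ly+\Theta-lU)| .
\]

The phase \(\Theta-lU\) is independent of \(U\), \(x\) and the errors. Conditionally on it, \(g^{(l)}\) is a fixed indicator at distance \(\epsilon\) from \(g_0\). Let \(B_l\) be the event that, with these data, \(|g_n(x)-g_0(x)|\ge\frac12\) for some \(n\ge M\). Then

\[
s:=\sup_lP(B_l)\le\tfrac14+\epsilon<1 .
\]

Fix \(l\) and \(N\), and let \(B_{lN}\) be the same event with \(M\le n\le N\). By Dirichlet's theorem there are integers \(r\to\infty\) with \(rd\to0\) modulo 1 for all \(d\in D_1\cup\cdots\cup D_N\). Since

\[
g^{(l)}(U+d)=|g_0(U+d)-h(\Theta+ld)|,
\]

the data from \(g^{(l)}\) and \(g^{(l+r)}\) agree up to stage \(N\) with probability tending to 1. Hence \(P(B_{lN}\setminus B_{l+r})\to0\).

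On the event \(C_r=\{h(\Theta+(l+r)(x-U))=1\}\), we have \(g^{(l+r)}(x)=1-g_0(x)\). The assumed consistency therefore gives \(C_r\subset B_{l+r}\), up to a null set. By the Riemann–Lebesgue lemma in the variable \(x\),

\[
P(C_r\setminus B_{lN})\to\epsilon\{1-P(B_{lN})\}.
\]

It follows that \(s\ge P(B_{lN})+\epsilon\{1-P(B_{lN})\}\). Letting \(N\to\infty\) and taking the supremum over \(l\), we get \(s\ge s+\epsilon(1-s)\). This contradicts \(s<1\). \(\square\)
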